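# A Short Proof of the Characterization of Farkas–Minkowski Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goberna, López and Pastor proved that a consistent system of linear inequalities in $\mathbb{R}^n$, with an arbitrary index set, has the Farkas–Minkowski property exactly when an associated convex cone is closed. A self-contained proof is given in which both implications come from one lemma on finite systems. The lemma is proved by a short induction, and infinite systems are reduced to it by confining the variables to a large cube. Separation, homogenization, Carathéodory's theorem and the closedness of finitely generated cones are not used.

## 1. Introduction

Consider a system $\sigma=\{a_t'x\ge\beta_t,\ t\in T\}$ in $\mathbb{R}^n$, where $T$ is any set. Throughout the paper $\sigma$ is *consistent*, that is, its solution set $S$ is nonempty.

An inequality $a'x\ge\beta$ is a *consequence* of $\sigma$ when it holds on $S$. We call $\sigma$ a *Farkas–Minkowski (F-M) system* when each of its consequences already follows from finitely many of its inequalities.

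The vector $(a,\beta)\in\mathbb{R}^{n+1}$ will be identified with the affine function $x\mapsto a'x-\beta$, so that affine functions converge when their coefficients do. The system then reads $\{f_t\ge0,\ t\in T\}$, with $f_t(x)=a_t'x-\beta_t$, and the vector $(0,-1)$ is the constant function $1$.

Let $\mathbb{R}_+^{(T)}$ be the set of nonnegative families $(\lambda_t)_{t\in T}$ with finite support, and put

$$K=\Big\{\mu+\sum_{t\in T}\lambda_tf_t\ :\ \mu\ge0,\ \lambda\in\mathbb{R}_+^{(T)}\Big\}.$$

This is the convex cone generated by the vectors $(a_t,\beta_t)$ and $(0,-1)$, denoted by $\tilde K_c$ in [10]. Its closure is written $\overline K$.

The main theorem of Goberna, López and Pastor [10, Theorem 3.1] states that $\sigma$ is an F-M system if, and only if, $K$ is closed. We prove it in Sections 2 and 3 from elementary linear algebra and the Heine–Borel theorem. References are given only for credit and comparison.

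## 2. Consequences of Finite and Infinite Systems

We begin with the classical nonhomogeneous Farkas lemma. Stating it on an arbitrary affine subspace allows a direct induction.

**Lemma 2.1.** *Let $X\subset\mathbb{R}^n$ be an affine subspace and let $f_1,\dots,f_m,g$ be affine functions. Suppose that $P=\{x\in X: f_i(x)\ge0,\ i=1,\dots,m\}$ is nonempty and that $g\ge0$ on $P$. Then there are $\mu,\lambda_1,\dots,\lambda_m\ge0$ such that*

$$g=\mu+\sum_{i=1}^m\lambda_if_i\quad\text{on }X.$$

*Proof.* We use induction on $m$, for all $X$ at once. If $m=0$, the affine function $g$ is nonnegative on all of $X$, so it is a nonnegative constant there.

Let $m\ge1$. If the first $m-1$ inequalities imply $g\ge0$ in $X$, apply the induction hypothesis and take $\lambda_m=0$. Otherwise some $y\in X$ satisfies them and has $g(y)<0$, and hence $f_m(y)<0$.

The first $m-1$ inequalities hold along the segment from $y$ to a point of $P$, and this segment meets $H=\{x\in X:f_m(x)=0\}$. Thus they have solutions in $H$, all of which lie in $P$. The induction hypothesis, applied in $H$, gives $\mu,\lambda_1,\dots,\lambda_{m-1}\ge0$ such that $g-\mu-\sum_{i<m}\lambda_if_i$ vanishes on $H$. Since $H$ is a hyperplane of $X$ with equation $f_m=0$, there is a real $\lambda_m$ with

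$$g-\mu-\sum_{i<m}\lambda_if_i=\lambda_mf_m\quad\text{on }X.$$

At $y$, both the left side and $f_m$ are negative. Hence $\lambda_m>0$. □

This is an affine version of a known induction for homogeneous systems; see Bartl [1]. The alternative of discarding a constraint or passing to its hyperplane is also the recursion in Seidel's algorithm [12].

For an infinite system we apply the lemma inside a cube. The contribution of the faces of the cube to the linear part tends to zero as the cube grows.

**Theorem 2.2.** *An affine inequality $g\ge0$ is a consequence of the consistent system $\sigma$ if, and only if, $g\in\overline K$.*

*Proof.* The members of $K$ are nonnegative on $S$, and so are their limits.

Conversely, let $g\ge0$ on $S$. We may assume $0\in S$, because a translation of $x$ acts on the affine functions as a linear automorphism that fixes the constants.

Fix an integer $k\ge1$. The compact set $\{x\in[-k,k]^n: g(x)\le-1/k\}$ misses $S$, so it is covered by the open sets $\{f_t<0\}$. Take a finite subcover, indexed by $I\subset T$. Then $g+1/k\ge0$ is a consequence of the finite system

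$$f_t(x)\ge0\quad(t\in I),\qquad k\pm x_j\ge0\quad(j=1,\dots,n),$$

which has the solution $0$. Lemma 2.1 gives $p\in K$ and $u_j,v_j\ge0$, depending on $k$, such that for all $x\in\mathbb{R}^n$

$$g(x)+\frac1k=p(x)+\sum_{j=1}^n u_j(k-x_j)+\sum_{j=1}^n v_j(k+x_j).$$

Rearranging,

$$g(x)+\frac1k+\sum_{j=1}^n(u_j-v_j)x_j\;=\;p(x)+k\sum_{j=1}^n(u_j+v_j).\tag{1}$$

Setting $x=0$ and using $p(0)\ge0$, we get $\sum_j(u_j+v_j)\le(g(0)+1)/k$. So the left side of (1) tends to $g$ as $k\to\infty$, while the right side belongs to $K$. □

The statement is that of [10, Theorem 2.1], where it is related to a theorem of Fan [8]. The cone $K_c$ used in [10] is generated by the functions $f_t+\delta$, $\delta\ge0$. For $T\ne\varnothing$ it has the same closure as $K$, because $(f_t+k)/k\to1$.

The devices in the proof have precedents in semi-infinite duality. Artificial bounds on the variables go back to the regularizations of Charnes, Cooper and Kortanek (see [5]). Reduction to finite subprograms, and linear perturbations that vanish in the limit, occur in Borwein's work based on Helly-type theorems [3], [4]. Here they make the infinite case a direct application of the finite one.

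## 3. Characterization of the Farkas–Minkowski Property

**Theorem 3.1** (Goberna, López and Pastor). *The consistent system $\sigma$ is an F-M system if, and only if, $K$ is closed.*

*Proof.* Each member of $K$ is a consequence of the finitely many inequalities occurring in it. Conversely, every finite subsystem is consistent, so its consequences lie in $K$ by Lemma 2.1 with $X=\mathbb{R}^n$. Thus $K$ is the set of consequences of finite subsystems. By Theorem 2.2, $\overline K$ is the set of all consequences. The F-M property is therefore the equality $K=\overline K$. □

The proof in [10] assumes the generalized Farkas lemma for infinite homogeneous systems, and passes to nonhomogeneous systems by examining three signs of an additional variable. When it obtains exact multipliers for a finite subsystem, it also uses the closedness of finitely generated cones.

The shortest earlier route that we know has three parts:

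1. A point is separated from a closed cone in $\mathbb{R}^{n+1}$, for instance by means of a nearest point.
2. The separating functional is converted into a solution of $\sigma$, allowing for the possibility that its last coordinate is zero. This gives Theorem 2.2; see [9, Theorem 3.1] and, in a wider setting, [6, Lemma 5].
3. Finitely generated cones are shown to be closed, by a separate argument.

Kager [11] gives short proofs of the first and third parts. Some substitute for the third is unavoidable, since Theorem 3.1 for finite homogeneous systems says exactly that finitely generated cones are closed. In the present proof that substitute is Lemma 2.1, and it also supplies all the duality needed for infinite systems. The first two parts are replaced by a finite subcover and the evaluation of (1) at one point.

Separation is also avoided by Basu, Martin and Ryan [2, Section 6]. They obtain Theorem 2.2 after developing Fourier–Motzkin elimination and its duality theory for semi-infinite programs.

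The induction also yields the familiar bound on the size of the subsystem, without Carathéodory's theorem.

**Corollary 3.1.1.** *Every consequence of a consistent F-M system in $\mathbb{R}^n$ follows from at most $n$ of its inequalities.*

*Proof.* Apply Lemma 2.1 to a finite subsystem that implies the consequence. In its proof, a nonzero $\lambda_i$ is introduced only when the dimension of $X$ drops by one. Hence at most $n$ of them are nonzero. □

The linear correction in (1) cannot be omitted. The following system, taken up to sign from the last counterexample of [10], shows this.

**Example.** Let $f_t(x)=tx_1+t^2x_2$, $t\in[-1,1]$. Then $S=\{(0,x_2):x_2\ge0\}$, so $x_1\ge0$ is a consequence. If a member of $K$ has zero coefficient of $x_2$, then $\sum_t\lambda_tt^2=0$, and its coefficient of $x_1$ is zero too. Thus $x_1+\varepsilon\notin K$ for every real $\varepsilon$, whereas $x_1+x_2/k=kf_{1/k}\in K$. In particular, the system is not F-M.

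## 4. The Farkas–Minkowski Property and Linear Semi-Infinite Duality

For $c\in\mathbb{R}^n$ put $v(c)=\inf\{c'x:x\in S\}$. Haar's dual program is

$$\text{Max. }\sum_{t\in T}\lambda_t\beta_t\qquad\text{s.t. }\sum_{t\in T}\lambda_ta_t=c,\quad\lambda\in\mathbb{R}_+^{(T)}.$$

Its objective never exceeds $v(c)$ at a feasible $\lambda$, since $\sum_t\lambda_tf_t\ge0$ on $S$. The link with the F-M property requires only Lemma 2.1.

**Theorem 4.1.** *The consistent system $\sigma$ is an F-M system if, and only if, the dual program attains the value $v(c)$ whenever $v(c)$ is finite.*

*Proof.* Let $\sigma$ be F-M and $v(c)$ finite. Then $c'x\ge v(c)$ follows from a finite subsystem, and Lemma 2.1 gives

$$c'x-v(c)=\mu+\sum_t\lambda_tf_t(x),\qquad\mu\ge0,\quad\lambda\in\mathbb{R}_+^{(T)}.$$

Taking the infimum over $S$ shows that $\mu=0$. Comparing coefficients, we find that $\lambda$ is dual feasible with value $v(c)$.

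Conversely, let $c'x\ge\beta$ be a consequence. Then $\beta\le v(c)<+\infty$, so there is a dual feasible $\lambda$ with value $v(c)$. The identity

$$c'x-\beta=(v(c)-\beta)+\sum_t\lambda_tf_t(x)$$

shows that $c'x\ge\beta$ follows from the finitely many inequalities with $\lambda_t>0$. □

The direct implication is the attainment statement of [10, Corollary 4.1.1]. The equivalence belongs to the theory of uniform duality of Duffin, Jeroslow and Karlovitz [7].
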